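# A Short Proof of the Cone Refinement Guarantee for Sequential Resource Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main guarantee for Sequential Trading with Cone Refinement (ST-CR), the comparison-based algorithm of Murthy, Karabag, and Topcu. It states that a run of rejected offers certifies either that the two agents' gradients are aligned or that the responding agent is nearly optimal. We give a short, self-contained proof. Instead of following angles through a cone update, we bound the Euclidean distance from the unit gradient to the centroid that defines the new axis. One identity then treats correct and incorrect cuts together. The proof gives the same angle bound under the same hypotheses, and it lowers the coefficient in the near-optimality bound by a factor of at least $n$, the number of resource categories.

## I. Introduction

An agent that proposes trades often learns about its partner only through acceptances and rejections. A rejection suggests which side of a hyperplane contains the partner's utility gradient, but curvature can make this suggestion wrong. ST-CR [1] uses such cuts to shrink a cone of candidate gradients. The difficulty in its analysis is to show that wrong cuts do not expel the true gradient from the cone.

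In detail, the proof of [1, Theorem 1] splits into cases according to the sizes of the directional derivatives, once for initialization and again for refinement. It reflects the gradient across the wrong cuts and encloses the reflected vector using the cone lemma of [2]. It then maximizes the angle between the true and reflected vectors, and absorbs that angle with a trigonometric lemma.

We show that one squared-distance computation replaces these steps, including the appeal to [2].

This note contributes (i) a proof of [1, Theorem 1] from first principles, for the unchanged algorithm, and (ii) an explicit, smaller near-optimality bound in place of the original one, whose parameter is defined by an implicit equation.

### A. Related Works

**Automated Negotiation.** The algorithm and the theorem are due to Murthy et al. [1], whose proof is the only one known to us. We retain two of their ideas. Both agents' gradients are kept in one cone, and the gap between the factors $1-1/n$ and $1-1/(2n)$ pays for wrong cuts. Our contribution is the way the containment is proved.

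**Comparison-Based Optimization.** Karabag et al. [2, Lemma 2] introduced the axis update and obtained the contraction factor $\sqrt{1-1/n}$ for exact cuts. Our computation recovers this factor as its error-free case. The bound on a directional derivative from one comparison is standard; see [1] and [3, Lemma 1]. Later works [3]–[5] estimate gradient directions with fewer comparisons. They use other query rules, so their guarantees do not cover ST-CR.

**Distance and Variance Inequalities.** Two of our devices are classical. Expanding a squared distance to measure progress goes back to the relaxation method for linear inequalities [6]. It is also used to prove angle contraction in learning, e.g., in [7, Lemma B.4]. Summing products of distances to the endpoints of an interval is the device behind the Bhatia–Davis variance inequality [8]. The proof invokes no result from any of these works.

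### B. Preliminaries and Notation

Norms are Euclidean, and $\angle(x,y)\in[0,\pi]$ is the angle between nonzero vectors. We write $C(\tau,\theta)=\{x:\angle(x,\tau)\le\theta\}$. We call $f$ *$\beta$-smooth* when, for all $x,y$,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\beta\|y-x\|^2/2.$$
Throughout, $n\ge2$ and
$$\rho=\sqrt{1-\frac1{2n}}.$$

## II. Sequential Multi-Issue Trading Problem

An offering agent $A$ and a responding agent $B$ hold resources $S_A,S_B\in\mathbb R^n_{\ge0}$ and have differentiable utilities $f^A,f^B$. An accepted offer $T$ moves them to $S_A+T$ and $S_B-T$. The offer is *feasible* when both of these vectors are nonnegative. Agent $B$ rejects $T$ exactly when
$$f^B(S_B-T)<f^B(S_B).$$
Rejections leave the state unchanged, so the gradients
$$g_A=\nabla f^A(S_A),\qquad g_B=\nabla f^B(S_B)$$
stay fixed during a run of rejections.

**$\epsilon$-Weak Pareto Optimality.** A state has this property when no feasible trade raises both utilities by more than $\epsilon$.

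## III. Sequential Trading with Cone Refinement

We recall how the cone refinement procedure [1, Procedure 2] behaves while its offers are rejected. Each offer has the form $T=du$, where $d>0$ is fixed and $u$ is a unit vector with $\langle g_A,u\rangle\ge0$.

**Initializing the Cone.** The first $n$ directions $u_1,\dots,u_n$ are signed coordinate vectors, one per category. The initial cone has axis $\tau_0=\sum_i u_i/\sqrt n$ and angle $\theta_0=\pi/2$.

**Making Offers.** Given a cone $C(\tau,\theta)$ with $\|\tau\|=1$, a *round* consists of $n-1$ offers. Their directions $u_1,\dots,u_{n-1}$ complete $\tau$ to an orthonormal basis.

**Updating the Cone.** After a round, the procedure forms unit vectors $w_1,\dots,w_n$, whose centroid we call $q$:
$$w_i=\tau\cos\theta+u_i\sin\theta\quad(i<n),\qquad w_n=\tau,\qquad q=\frac1n\sum_{i=1}^n w_i. \tag{1}$$
The next cone has axis $\tau'=q/\|q\|$ and angle $\theta'=\sin^{-1}(\rho\sin\theta)$.

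Thus $j$ rounds determine a cone $C(\tau_j,\theta_j)$ with $\sin\theta_j=\rho^j$. The number of complete rounds among $k\ge n$ rejected offers is
$$m=\left\lfloor\frac{k-n}{n-1}\right\rfloor.$$

### A. Theoretical Guarantees of ST-CR

The idea of the proof is to leave $q$ unnormalized. A unit vector within distance $\sin\theta'$ of $q$ lies in the new cone. For a unit vector $x$ in the old cone, $\|x-q\|^2$ equals $\|w_1-q\|^2$ minus a sum of $n$ products, one per coordinate. The products are nonnegative when the cuts are correct, and a slightly wrong cut makes its product only slightly negative. Hence we never have to identify the wrong cuts.

**Theorem 1.** *Let $f^B$ be $\beta$-smooth and $g_A\neq0$. Suppose that the procedure makes $k\ge n$ rejected offers at $(S_A,S_B)$, and set*
$$G=4(n-1)\beta d\,\rho^{-m}.$$
*Then at least one of the following holds.*

1. *The gradients satisfy $\angle(g_A,g_B)<2\sin^{-1}(\rho^m)$.*
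2. *Every trade $T$ satisfies*
$$f^B(S_B+T)-f^B(S_B)\le G\|T\|+\beta\|T\|^2/2,$$
*and the quadratic term can be dropped if $f^B$ is concave.*

*Moreover, $nG\le d\kappa\sqrt n\,\beta$ whenever $\kappa\ge\sqrt{n-1}$ satisfies*
$$\rho^{\left\lfloor\frac{k-1}{n-1}\right\rfloor}=2n\sqrt{1-\left(\frac{\kappa^2-(n-1)}{\kappa^2+(n-1)}\right)^2}. \tag{2}$$

Theorem 1 of [1] is this dichotomy with the larger coefficient $d\kappa\sqrt n\,\beta$ in place of $G$, so it follows at once. The conditions $n\ge2$, $k\ge n$, and $g_A\ne0$ are implicit in [1], since the first alternative is undefined without them.

**Corollary 1.1 (Weak Pareto Optimality).** *In the setting of Theorem 1, let both utilities be concave and let one of them be $L$-Lipschitz. If feasible trades have norm at most $\delta$, then $(S_A,S_B)$ is $\epsilon$-weakly Pareto optimal for*
$$\epsilon=\max\left\{\delta L\sin\left(\min\{2\theta_m,\pi/2\}\right),\ \delta G\right\}.$$

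The corollary in [1] omits the truncation at $\pi/2$. We include it because the sine decreases beyond that point. It has no effect once $\theta_m\le\pi/4$.

**Remark 1 (Shorter Initial Offers).** The description and proof in [1] use initial offers of length $d$, as we do. The pseudocode there also permits shorter nonzero initial offers, with $\tau_0$ along their sum. For that variant, the dichotomy holds with $2G$ in place of $G$ (Appendix C). Since $2G\le nG$, the original statement follows under this reading too.

## IV. Conclusion

We proved the rejection guarantee of ST-CR by bounding the distance from each unit gradient to the centroid in the cone update. The argument needs one scalar inequality and one coordinate identity, and it improves the near-optimality coefficient by a factor of at least $n$. It does not concern the separate results of [1] on sequences of accepted trades.

## Appendix

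Appendix A contains the entire proof of Theorem 1. Appendices B and C prove the corollary and the remark.

### A. Proof of Theorem 1

For $\eta\ge0$, we use the inequality
$$t(s-t)\ge-2\eta s\qquad\text{whenever } |t|\le s \text{ and } t\ge-\eta. \tag{3}$$
It holds because $t\ge-\eta$ and $0\le s-t\le2s$.

*Proof of Theorem 1.* If $\|g_B\|\le G$, then $\langle g_B,T\rangle\le G\|T\|$. The two bounds in the second alternative then follow from smoothness and concavity, respectively. So assume $\|g_B\|>G$, that is,
$$\eta:=\frac{\beta d}{2\|g_B\|}<\frac{\rho^m}{8(n-1)}.$$

For a rejected offer $du$, smoothness gives
$$0>f^B(S_B-du)-f^B(S_B)\ge-d\langle g_B,u\rangle-\beta d^2/2.$$
Also $\langle g_A,u\rangle\ge0$ by construction. Hence, if $x$ is either $g_A/\|g_A\|$ or $g_B/\|g_B\|$, then
$$\langle x,u\rangle\ge-\eta\qquad\text{for every offered direction }u. \tag{4}$$

Let $x_1,\dots,x_n$ be the coordinates of $x$ along the initial directions. Since $\sum_i x_i^2=1$, inequality (3) with $s=1$ gives
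$$\sum_{i=1}^n x_i=1+\sum_{i=1}^n x_i(1-x_i)\ge1-2n\eta>0. \tag{5}$$
Thus $\angle(x,\tau_0)<\theta_0$. Lemma 2 below applies to each of the $m$ rounds, because $\sin\theta_j\ge\rho^m$ for $j\le m$. By induction, $\angle(x,\tau_m)<\theta_m$ for both choices of $x$. The triangle inequality for angles yields $\angle(g_A,g_B)<2\theta_m$, which is the first alternative.

It remains to compare the constants. The right side of (2) equals $4n\kappa\sqrt{n-1}/(\kappa^2+n-1)$, and the left side is at most $\rho^m$. Therefore
$$\kappa\ \ge\ \frac{4n\sqrt{n-1}}{\rho^m}-\frac{n-1}{\kappa}\ \ge\ \frac{(4n-1)\sqrt{n-1}}{\rho^m}\ \ge\ \frac{4\sqrt n\,(n-1)}{\rho^m},$$
where we used $\kappa\ge\sqrt{n-1}$, $\rho\le1$, and $(4n-1)^2\ge16n(n-1)$. Multiplying by $d\sqrt n\,\beta$ gives $d\kappa\sqrt n\,\beta\ge nG$. ∎

**Lemma 2.** *Consider a round that starts from $C(\tau,\theta)$ with $0<\theta\le\pi/2$, and let $0\le\eta<\frac{\sin\theta}{8(n-1)}$. If a unit vector $x\in C(\tau,\theta)$ satisfies $\langle x,u_i\rangle\ge-\eta$ for all $i<n$, then $\angle(x,\tau')<\theta'$.*

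*Proof.* Put $s=\sin\theta$ and $c=\cos\theta$. In the orthonormal basis $u_1,\dots,u_{n-1},\tau$, definition (1) gives
$$w_1=(s,0,\dots,0,c),\qquad nq=\bigl(s,\dots,s,\,1+(n-1)c\bigr).$$
Since $(1-c)^2\le1-c^2=s^2$, we have
$$n^2\|w_1-q\|^2=(n-1)^2s^2+(n-2)s^2+(1-c)^2\le n(n-1)s^2. \tag{6}$$

The coordinates of $x$ satisfy $c\le x_n\le1$, and hence $|x_i|\le s$ for $i<n$. Substituting $s^2=\sum_{i<n}x_i^2+(x_n-c)(x_n+c)$, we obtain
$$\begin{aligned}
n\langle x-w_1,q\rangle&=s\sum_{i<n}x_i-s^2+(x_n-c)\bigl(1+(n-1)c\bigr)\\
&=\sum_{i<n}x_i(s-x_i)+(x_n-c)\bigl(1-x_n+(n-2)c\bigr)\\
&\ge-2(n-1)\eta s.
\end{aligned} \tag{7}$$
The last step applies (3) to the sum and drops the final product, whose factors are both nonnegative.

As $\|x\|=\|w_1\|=1$, the bounds (6) and (7) give
$$\begin{aligned}
\|x-q\|^2&=\|w_1-q\|^2-2\langle x-w_1,q\rangle\\
&\le\Bigl(1-\frac1n\Bigr)s^2+\frac{4(n-1)\eta s}{n}
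<\Bigl(1-\frac1{2n}\Bigr)s^2=\sin^2\theta'.
\end{aligned}$$
In particular, $\|x-q\|<\|x\|$, so $\angle(x,q)$ is acute. Its sine is the distance from $x$ to the line $\mathbb Rq$, which is at most $\|x-q\|<\sin\theta'$. Hence $\angle(x,\tau')=\angle(x,q)<\theta'$. ∎

### B. Proof of Corollary 1.1

Under the second alternative, applied to $-T$, agent $B$ gains at most $\delta G$ from any feasible trade $T$.

Under the first alternative, let $a$ and $b$ be the unit gradients of $A$ and $B$, and let $\varphi=\angle(a,b)<2\theta_m$. If a feasible $T$ strictly benefits both agents, concavity gives $\langle a,T\rangle>0>\langle b,T\rangle$. For $\varphi\le\pi/2$, it follows that
$$\langle a,T\rangle\le\langle a-b\cos\varphi,\,T\rangle\le\delta\sin\varphi,$$
and symmetrically $\langle b,-T\rangle\le\delta\sin\varphi$. For $\varphi>\pi/2$, both inner products are at most $\delta$. The agent with the Lipschitz utility has gradient norm at most $L$. By concavity, that agent gains at most $\delta L\sin(\min\{2\theta_m,\pi/2\})$. ∎

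### C. Proof of Remark 1

We may assume $\|g_B\|>2G$, so that $2\eta<\rho^m/(8(n-1))$. The derivation of (4) holds for every offer of length in $(0,d]$, so (5) holds too. Both gradients therefore make an acute angle with $\sum_i u_i$, which settles the case $m=0$.

Let $m\ge1$. By (5), at most $n-1$ of the initial coordinates of $x$ are negative. The coordinates of $\tau_0$ in the same basis lie in $[0,1]$, so $\langle x,\tau_0\rangle\ge-(n-1)\eta$.

Now follow the proof of Lemma 2 in the first round, where $s=1$, $c=0$, and $x_n=\langle x,\tau_0\rangle$. The bounds $|x_i|\le s$ are automatic. The final product in (7) is $x_n(1-x_n)$, which is at least $-2(n-1)\eta$ by (3). Thus (7) holds with $2\eta$ in place of $\eta$, and the rest of that proof gives $\angle(x,\tau_1)<\theta_1$. The induction then continues as in Appendix A. ∎
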